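# Sharp Depth Thresholds for Marginal Tail Adaptivity of Normalizing Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

A normalizing flow is marginally tail-adaptive if each output marginal is heavy-tailed exactly when the corresponding base marginal is. Laszkiewicz, Lederer and Fischer proved this for one affine autoregressive layer under a condition on the copula of its input. For deep flows, they assumed the condition at every hidden state. We replace it by necessary and sufficient conditions. For one layer, we characterize the base distributions that work. For two layers, we show that no condition on the base alone can suffice once two marginals are heavy-tailed. For arbitrary depth, we determine exactly how fast the scale functions may decay and grow, with no assumption on hidden states. The criterion differs between inverse autoregressive, masked autoregressive and coupling layers. For Student-$t$ bases and affine layers with bounded scales, we also find the lightest attainable marginal tail up to constants.

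## 1. Introduction

In climate science, finance and insurance, one data set often contains both variables with frequent extremes and variables that stay close to their mean. A generative model for such data should produce extremes in the correct coordinates. Since a sample says little about the far tails, it is valuable to have this guaranteed by the architecture.

For normalizing flows, Jaini et al. (2020) showed that affine layers with bounded scales and Lipschitz shifts cannot create heavy tails. Laszkiewicz et al. (2022) then introduced marginal tail-adaptive flows (mTAF). These place Gaussian base coordinates before Student-$t$ coordinates and keep that order throughout the flow. Their main theorem says that one layer preserves the tail class of every marginal if its input satisfies a copula condition. Applying it to a deep flow requires this condition for all hidden states, which they left open.

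**Contributions.** First, we find the weakest hypothesis on the base under which all single layers preserve the tail behavior (Theorem 3.1). Second, we show that two layers with bounded scales and linear shifts can make a heavy-tailed marginal light, for every base with at least two heavy-tailed marginals (Proposition 3.2). So the copula condition does not pass to hidden states. Third, and mainly, we give a necessary and sufficient condition for tail adaptivity at every depth, in terms of lower and upper bounds on the scales (Theorem 3.5). It covers unbounded scales, non-affine layers and dependent bases. Lastly, we determine how light a heavy-tailed marginal can become (Theorem 3.6).

**Notational Conventions.** Random variables are bold. We write $z_{<j}=(z_1,\dots,z_{j-1})$, use the maximum norm $\|\cdot\|$, and set $\langle z\rangle=\max\{1,\|z\|\}$. The empty vector has norm $0$, and $\mathbb R^0$ has volume $1$. The base is $\mathbf z=(\mathbf u,\mathbf v)\in\mathbb R^D$, with *light block* $\mathbf u\in\mathbb R^{d_l}$ and *heavy block* $\mathbf v\in\mathbb R^d$, where $d_l\ge0$ and $d\ge1$. The output is $\mathbf x=T(\mathbf z)$. The symbols $G^k$ and $H^k$ denote $k$-fold compositions. Constants $c>0$ and $C\ge1$ may depend on the base and the flow and may change between occurrences.

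## 2. Background

We first recall the notions of tail behavior and the layers under study, and then review earlier results.

### 2.1 Heavy-tailed Distributions

**Definition 2.1 (Tail Behavior).** A real random variable $\mathbf a$ is *heavy-tailed* if $\mathbb E e^{\lambda\mathbf a}=\infty$ for all $\lambda>0$, and *light-tailed* otherwise. Two random vectors have *equal tail behavior* if their heavy-tailed marginals occur in the same coordinates.

As in Laszkiewicz et al. (2022), this concerns right tails. By Markov's inequality and integration of the tail, $\mathbf a$ is light-tailed if and only if $\mathbb P(\mathbf a>t)\le Ce^{-ct}$ for all $t\ge0$ and some $c,C$.

### 2.2 Normalizing Flows

A *layer* is a map $x=F(z)$ of the form

$$
x_j=\mu_j(w_{<j})+\int_0^{z_j}\sigma_j(w_{<j},s)\,ds,\qquad j=1,\dots,D, \tag{1}
$$

with continuous *shifts* $\mu_j$ and continuous *scales* $\sigma_j>0$. It is *affine* if the scales do not depend on $s$, so that $x_j=\mu_j+\sigma_jz_j$. We consider three types.

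- *IAF layers* have $w=z$ (Kingma et al., 2016).
- *MAF layers* have $w=x$ (Papamakarios et al., 2017).
- *Coupling layers* satisfy $x_{\le k}=z_{\le k}$ for some $k$ and condition only on these coordinates (Dinh et al., 2017). They belong to both previous types.

A *linear layer* is an invertible matrix $W$ with $W_{ij}=0$ for $i\le d_l<j$. This includes permutations within the two blocks and the modified LU-layers of mTAF. A *flow of depth $L\ge1$* is a composition

$$
T=W_L\circ F_L\circ W_{L-1}\circ\dots\circ F_1\circ W_0 . \tag{2}
$$

The *mTAF base* has independent coordinates, with $\mathbf u\sim\mathcal N(0,I)$ and $\mathbf v_i\sim t_{\nu_i}$ for some $\nu_i>0$.

**Tail-Adaptive Flows.** The result we improve is the following.

**Theorem 2.2 (Laszkiewicz et al., 2022, Theorem 3.4).** *Let $\|\mathbf u\|$ be light-tailed and all $\mathbf v_i$ heavy-tailed, with continuous positive joint density. Let $F$ be an affine IAF layer with bounded scales and Lipschitz shifts. If the copula condition holds, then $\mathbf z$ and $F(\mathbf z)$ have equal tail behavior.*

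The copula condition asks, for all $j$ and $\lambda>0$, that the copula density of $\mathbf z_{\le j}$, read in the original coordinates, is at least $ce^{-f(z_{<j})z_j}$ for some $f<\lambda\sigma_j$. The bound must hold for large $z_j$ and for $z_{<j}$ in some compact set of positive volume. The extension to deep flows, their Corollary 3.5, needs this at each hidden state.

Other preservation results rely on different restrictions. Liang et al. (2022) study tail classes under bi-Lipschitz and polynomial maps. Han et al. (2025) consider Lipschitz functions of independent inputs, and Drissi (2026) considers asymptotically linear flows. Affine layers with non-constant scales are not globally Lipschitz (Behrmann et al., 2021), and in general they are neither polynomial nor asymptotically linear. Hickling and Prangle (2025) avoid the issue by creating the tails in a final transformation.

Two observations from the literature underlie our constructions. Small scales make inverses explode (Behrmann et al., 2021), and repeated multiplication enlarges samples and thickens tails (Andrade, 2024; Vladimirova et al., 2019). We know of no earlier necessary and sufficient criterion for marginal tail adaptivity.

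## 3. Keeping the correct marginal Tail Behavior in deep Flows

Section 3.1 settles the case of one layer and shows why it cannot be iterated. Section 3.2 contains the main result, and Section 3.3 its quantitative counterpart. Complete proofs are in the Appendix.

### 3.1 The Necessity of a Condition on the Scales

**Theorem 3.1 (One Layer).** *Let $\mathbf z$ be any random vector with $\|\mathbf u\|$ light-tailed and all $\mathbf v_i$ heavy-tailed. The following are equivalent.*

1. *For every affine IAF layer $F$ with bounded scales and Lipschitz shifts, $\mathbf z$ and $F(\mathbf z)$ have equal tail behavior.*
2. *For every $j>d_l$ there is an $R$ such that $\mathbf z_j\,\mathbf 1\{\|\mathbf z_{<j}\|\le R\}$ is heavy-tailed.*

Sufficiency uses the localization idea from the proof of Theorem 2.2, without densities or copulas. Necessity shows that no weaker hypothesis on the base serves all such layers. With a second layer, no hypothesis on the base does.

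**Proposition 3.2 (Two Layers can remove any heavy Tail).** *Let $d\ge2$ and let $\mathbf z$ be arbitrary. There are two affine coupling layers with scales in $(0,1]$ and linear shifts, separated by a swap within the heavy block, such that $|\mathbf x_D|$ is light-tailed.*

*Proof.* Let $(a,b)$ be the last two coordinates, and let $g(r)\ge\max\{1,r\}$ be continuous and nondecreasing. Use the maps $(a,b)\mapsto(a,y)\mapsto(y,a)\mapsto(y,x_D)$, where

$$
y=a+\frac{b}{g(|a|)},\qquad x_D=\frac{a}{g(|y|)} .
$$

If $|x_D|>t\ge2$, then $|a|>\max\{t,2|y|\}$. Hence $|b|=|y-a|\,g(|a|)\ge g(t)$. Now choose $g$ growing so fast that $\mathbb P(|\mathbf z_D|\ge g(t))$ decays exponentially in $t$. ∎

For the mTAF base, $g=\cosh$ works and gives smooth layers. The first layer preserves the tail behavior by Theorem 3.1, so the copula condition must fail at the hidden state. Laszkiewicz et al. (2022, Appendix A.3) suggested, on the basis of a conjecture about copulas, that the condition holds at all hidden states when the base is a product. For the layers of Theorem 2.2, this is false.

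Linear layers cannot be treated one at a time either. If $\mathbf a$ is Student-$t$ and $\mathbf e$ is an independent Gaussian, then $\mathbf a$ and $\mathbf a+\mathbf e$ are heavy-tailed but their difference is not. Theorem 3.6 of that paper therefore needs a hypothesis on dependence, and we do not use it.

### 3.2 The exact Criterion

**Definition 3.3 (Envelopes).** An *envelope* is a continuous nondecreasing function $[0,\infty)\to[1,\infty)$. Fix a layer type and envelopes $g,h$. The class $\mathcal F_L(g,h)$ consists of all flows (2) with layers of this type such that, for some $K\ge1$ and all $j,w,s$,

$$
|\mu_j(w)|\le K\langle w\rangle,\qquad
\frac1{K\,g(K\langle w\rangle)}\le\sigma_j(w,s)\le K\,h(K\langle w\rangle). \tag{3}
$$

Every affine layer with Lipschitz shifts satisfies (3) for some envelopes. The layers of Theorem 2.2 have $h\equiv1$, with no restriction on $g$.

**Assumption 3.4 (Base with Rate $\varphi$).** We have $\mathbf u\sim\mathcal N(0,I)$, and $\mathbf v$ has a bounded density and heavy-tailed marginals. There are a nondecreasing $\varphi:[0,\infty)\to[0,\infty)$ and $K\ge1$ such that $\mathbf z$ has a density $q$ and

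$$
q(u,v)\ge K^{-1}e^{-K\varphi(K\langle v\rangle)}\qquad\text{for }\|u\|\le1,\ v\in\mathbb R^d, \tag{4}
$$

$$
\mathbb P\bigl(\min_i|\mathbf v_i|\ge r\bigr)\le Ke^{-\varphi(r/K)/K}\qquad\text{for }r\ge0. \tag{5}
$$

The mTAF base satisfies this with $\varphi(r)=\log(1+r)$. So does a multivariate $t$ heavy block that is independent of $\mathbf u$. If the Student densities in the mTAF base are replaced by densities proportional to $e^{-|v|^\theta}$ with $0<\theta<1$, the rate is $\varphi(r)=r^\theta$.

The layer type enters through two integers:

| Layer type | $n$ | $m$ |
|---|---|---|
| IAF | $d-1$ | $1$ |
| MAF | $1$ | $d_l-1$ |
| coupling | $1$ | $1$ |

For every type, we instead set $n=0$ if $d=1$, and $m=0$ if $d_l\le1$. Define

$$
N=(L-1)n,\qquad G(r)=r\,g(r),
$$

$$
H_0(r)=r,\qquad H_{k+1}(r)=r\,h(H_k(r)),\qquad H=H_m,
$$

$$
\Lambda(t)=\varphi\bigl(G^N(t)\bigr)+\log h\bigl(G^{N-1}(t)\bigr).
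$$

The last term of $\Lambda$ is omitted if $N=0$.

**Theorem 3.5 (Tail Adaptivity at every Depth).** *Let Assumption 3.4 hold, and let $g,h$ be any envelopes.*

*(a) The marginals $\mathbf x_j$, $j\le d_l$, are light-tailed for every $T\in\mathcal F_L(g,h)$ if and only if*

$$
\limsup_{r\to\infty}\frac{H^L(r)}{r^2}<\infty. \tag{6}
$$

*(b) The marginals $\mathbf x_j$, $j>d_l$, are heavy-tailed for every $T\in\mathcal F_L(g,h)$ if and only if*

$$
\liminf_{t\to\infty}\frac{\Lambda(t)}{t}=0. \tag{7}
$$

*Thus $\mathbf z$ and $T(\mathbf z)$ have equal tail behavior for all $T\in\mathcal F_L(g,h)$ exactly when (6) and (7) hold. When a condition holds, its conclusion also holds for $-\mathbf x_j$. When it fails, one affine flow in the class, with Lipschitz shifts, changes the tail class of every marginal in that block.*

For the mTAF base and IAF layers with bounded scales, (6) is automatic, and the criterion becomes

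$$
\liminf_{t\to\infty}\frac{\log G^{(L-1)(d-1)}(t)}{t}=0 .
$$

The proof of (b) does not track hidden marginals. We find a box of fixed volume, at distance of order $t$, that the last layer sends into $\{x_j>t\}$. We then pull this box back to the base. Each of the other $L-1$ layers costs at most $n$ applications of $G$. For the converse, we construct a flow in which every point of the tail event pays all $N$ applications.

### 3.3 The lightest attainable Tail

For the mTAF base, put $\beta=\nu_1+\dots+\nu_d+d-1$ and

$$
\Psi(t)=\int_{\mathbb R^{d-1}}\Bigl[G^N\bigl((t+\|\xi\|)\,g(\|\xi\|)\bigr)\Bigr]^{-\beta}d\xi .
$$

This integral is finite for $t>0$ because $\beta>d-1$.

**Theorem 3.6 (Sharp lower Bound).** *Consider the mTAF base and the affine flows in $\mathcal F_L(g,1)$.*

*(a) Every such flow satisfies $\mathbb P(\pm\mathbf x_j>t)\ge c\,\Psi(Ct)$ for all $j>d_l$ and $t\ge1$.*

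*(b) Some such flow satisfies $\mathbb P(\max_{j>d_l}\mathbf x_j>t)\le C\,\Psi(t)$ for all $t\ge1$.*

*(c) If $g(r)\ge r$ for all $r$, some such flow satisfies $\mathbb P(|\mathbf x_D|>t)\le C\,\Psi(ct)$ for all large $t$.*

**Corollary 3.7 (Polynomially decaying Scales).** *In this setting, let $d\ge2$ and $g(r)=\max\{1,r\}^\kappa$ with $\kappa\ge0$. Put $\eta=\beta(1+\kappa)^N$. The largest attainable value of $\limsup_{t\to\infty}-\log\mathbb P(\mathbf x_j>t)/\log t$, for $j>d_l$, is*

$$
\alpha^*=\min\{\eta,\ (1+\kappa)\eta-(d-1)\}.
$$

*Proof.* For $t\ge1$, $\Psi(t)$ is a constant multiple of

$$
\int_0^\infty r^{d-2}(t+r)^{-\eta}\max\{1,r\}^{-\kappa\eta}\,dr .
$$

Split the integral at $1$ and $t$. It has order $t^{-\eta}$ if $\kappa\eta>d-1$, order $t^{-\eta}\log t$ if $\kappa\eta=d-1$, and order $t^{d-1-(1+\kappa)\eta}$ otherwise. Apply Theorem 3.6. ∎

For example, take $L=5$, $d=4$, $\nu_i=2$ and $\kappa=1$. Then $\alpha^*=176$ for MAF layers and $\alpha^*=45056$ for IAF layers. A marginal can thus stay heavy-tailed while its exponent moves far from that of the base.

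## 4. Analysis of common Parameterizations

We now evaluate the criterion for the mTAF base.

**Corollary 4.1 (Tail-adaptive at all Depths).** *Suppose that $\log g(r)=O((\log r)^p)$ for some $p\ge1$ and that $\log h(r)=o(\log r)$. Then the mTAF base $\mathbf z$ and $T(\mathbf z)$ have equal tail behavior for every $L$, every layer type and every $T\in\mathcal F_L(g,h)$.*

*Proof.* By induction, $\log G^k(t)=O((\log t)^{p^k})$ for each $k$, and $H^L(r)=r^{1+o(1)}$. Hence (6) and (7) hold. ∎

This includes log-scales that are clamped on both sides, as in Andrade (2024). A bound on only one side does not suffice.

**Scales bounded below.** Let $g\equiv1$ and $h(r)=\max\{1,r\}^\gamma$ with $\gamma>0$. Then $\Lambda(t)=O(\log t)$, so heavy tails survive at every depth. For $d_l\ge2$, light tails are guaranteed exactly when

$$
(1+\gamma+\dots+\gamma^m)^L\le2 .
$$

A softplus of a Lipschitz network, plus a positive constant, lies in the class with $\gamma=1$. That class fails at depth two.

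**Scales bounded above.** Let $h\equiv1$ and $g(r)=\exp(r^\theta)$. Condition (7) holds exactly for $N\le1$ if $0<\theta<1$, and exactly for $N=0$ if $\theta\ge1$. A sigmoid of a Lipschitz network lies in the class with $\theta=1$. Proposition 3.2 with $g(r)=1+e^r$ shows the failure with sigmoid gates themselves. For $\theta<1$, $d\ge3$ and $L=2$, all MAF flows in the class are tail-adaptive, but some IAF flows are not.

## 5. Limitations and Extensions

**Classes of Flows.** The criterion says when a bound on the scales guarantees the correct tails. If it fails, an individual trained flow may still have them. For coupling layers, necessity uses the freedom to choose the split $k$. For a prescribed split, we claim only sufficiency.

**Two-sided Tails.** The lower bound in Theorem 3.6 holds for each tail and is attained for right tails. We prove that it is attained by $|\mathbf x_D|$ only when $g(r)\ge r$.

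## 6. Conclusion

Marginal tail adaptivity of a class of deep flows can be decided without knowing any hidden distribution. It depends on the rate of the base, the envelopes of the scales, the layer type, the block sizes and the depth, through (6) and (7). For the mTAF base and shifts of at most linear growth, bounding the scales from both sides guarantees it at all depths, whereas an upper bound alone fails at depth two.

## A. Theory and Proofs

Section A.1 collects the estimates and the construction that the proofs share. The theorems are proved in Sections A.2–A.4.

### A.1 Preliminary theoretical Results

Under (3), each layer is a homeomorphism. It is a composition of $D$ maps, each of which changes one coordinate by an increasing $C^1$ bijection in that coordinate. By Fubini's theorem, the change-of-variables formula holds with Jacobian $J_F=\prod_j\sigma_j$, even if the shifts and scales are not differentiable. In every layer, linear or not, the light block of the output is a homeomorphic function of the light block of the input.

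Functions of the form $f(r)=rf_0(r)$, with $f_0$ an envelope, are closed under composition. They include $G^k$, $H_k$ and $H^k$. They are strictly increasing and satisfy

$$
f(r)\ge r,\qquad af(r)\le f(ar)\quad\text{for }a\ge1. \tag{8}
$$

We use (8) throughout to move constants to the innermost argument. Induction also gives $H_k\le H_{k+1}$.

**Lemma A.1 (Growth under one Layer).** *Let $x=F(z)$ satisfy (3).*

*(a) We have $\langle x_{\le d_l}\rangle\le H(C\langle z_{\le d_l}\rangle)$.*

*(b) If $z_{\le d_l}$ ranges over a bounded set, then $\langle z\rangle\le G^n(C\langle x\rangle)$. Moreover, $\langle w_{<D}\rangle\le G^{n-1}(C\langle x\rangle)$ if $n\ge1$, and $w_{<D}$ is bounded if $n=0$. For coupling layers we take $w=x$ here.*

*(c) If $F$ is affine and $h\equiv1$, then $\langle z\rangle J_F(z)\le C\langle x\rangle$.*

*Proof.* From (1) and (3),

$$
|x_j|\le K\langle w_{<j}\rangle+K|z_j|\,h(K\langle w_{<j}\rangle), \tag{9}
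$$

$$
|z_j|\le K\bigl(|x_j|+K\langle w_{<j}\rangle\bigr)\,g(K\langle w_{<j}\rangle). \tag{10}
$$

(a) The case $d_l=0$ is trivial. Otherwise put $\rho=\langle z_{\le d_l}\rangle$. Then $\langle x_1\rangle\le C\rho$, which settles $d_l=1$. For IAF and coupling layers, (9) with $w=z$ gives $|x_j|\le H_1(2K\rho)$ for $j\le d_l$. For MAF layers, suppose that $\langle x_{\le j}\rangle\le H_{j-1}(C\rho)$ with $j<d_l$. Then (9) gives

$$
\langle x_{\le j+1}\rangle\le H_{j-1}(KC\rho)+KC\rho\,h\bigl(H_{j-1}(KC\rho)\bigr)\le H_j(2KC\rho),
$$

and the claim follows by induction.

(b) The light blocks of $z$ and $x$ are both bounded. So (10) gives $\langle z_{\le d_l+1}\rangle\le C\langle x\rangle$, which settles $d=1$. In general, (10) shows that

$$
\max\{\langle x\rangle,\langle w_{<j}\rangle\}\le\rho\quad\Longrightarrow\quad|z_j|\le G(2K^2\rho).
$$

If $w=x$, take $\rho=\langle x\rangle$. If $w=z$, induction gives $\langle z_{\le d_l+i}\rangle\le G^{i-1}(C\langle x\rangle)$ for $1\le i\le d$. Take $i=d$ and $i=d-1$.

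(c) Put $\rho_j=\max\{\langle x\rangle,\langle z_{\le j}\rangle\}$, so that $\rho_0=\langle x\rangle$. Since $z_j=(x_j-\mu_j)/\sigma_j$ and $\sigma_j\le K$, we have $\rho_j\le(2K/\sigma_j)\rho_{j-1}$. Multiply these inequalities. ∎

Given $T\in\mathcal F_L(g,h)$, write $T=W_L\circ F_L\circ S$. Let $p_S$ be the density of $\mathbf y=S(\mathbf z)$. Let $U$ be the image of $\{\|u\|\le1\}$ under the light block of $S$. This set is compact and has nonempty interior, hence positive volume.

**Lemma A.2 (Density before the last Layer).** *If $y_{\le d_l}\in U$, then $\langle S^{-1}(y)\rangle\le G^N(C\langle y\rangle)$. Under Assumption 3.4, also*

$$
p_S(y)\ge c\exp\bigl(-C\Lambda(C\langle y\rangle)\bigr).
$$

*Proof.* The point $z=S^{-1}(y)$ has $\|u\|\le1$, so all intermediate light blocks lie in fixed compact sets. Apply Lemma A.1(b) to $F_{L-1},\dots,F_1$. Linear layers change $\langle\cdot\rangle$ by bounded factors, and the first claim follows.

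If $N\ge1$, the same argument bounds every conditioning vector in $S$ by $G^{N-1}(C\langle y\rangle)$. The absolute Jacobian of $S$ therefore satisfies

$$
J_S(z)\le C\bigl[h\bigl(G^{N-1}(C\langle y\rangle)\bigr)\bigr]^{DL}.
$$

If $N=0$, then either $S$ is linear or all conditioning vectors are bounded, so $J_S(z)\le C$. Now use $p_S(y)=q(z)/J_S(z)$ and (4). ∎

**Lemma A.3 (The last Layer).** *Fix $j>d_l$ and $\varepsilon\in\{\pm1\}$, and let $x=W_LF_L(y)$. There are $k>d_l$, $\varepsilon'\in\{\pm1\}$ and $C_1\ge1$ with the following property. Let $\xi\in\mathbb R^{d-1}$ collect the heavy coordinates of $y$ other than $y_k$. If $y_{\le d_l}\in U$ and $t\ge1$, then $\varepsilon x_j>t$ in each of these cases:*

*(a) $\|\xi\|\le1$ and $\varepsilon'y_k\ge C_1t$;*

*(b) $h\equiv1$ and $\varepsilon'y_k\ge C_1(t+\|\xi\|)\,g(C_1\|\xi\|)$.*

*Proof.* Let $a$ be row $j$ of $W_L$, and let $k$ be the largest index with $a_k\ne0$. The lower right block of $W_L$ is invertible, so $k>d_l$. Put $\varepsilon'=\varepsilon\operatorname{sign}(a_k)$. For $\varepsilon'y_k\ge0$,

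$$
\varepsilon x_j\ge\frac{|a_k|\,|y_k|}{K\,g(K\langle w_{<k}\rangle)}-C\|F_L(y)_{<k}\| .
$$

Both $w_{<k}$ and $F_L(y)_{<k}$ are continuous functions of $y_{<k}$. In case (a) they are therefore bounded, which gives the claim. In case (b), induction on (9) bounds both by $C\langle\xi\rangle$. It remains to use $\langle\xi\rangle\le t+\|\xi\|$ and $g(C\langle\xi\rangle)\le g(C)\,g(C\|\xi\|)$. ∎

**A contracting Flow.** Let $d\ge2$. We construct an affine flow $T^*=W_L\circ F_L\circ S$ in $\mathcal F_L(g,1)$ with Lipschitz shifts. It leaves the light block unchanged, so we describe it on $\mathbb R^d$. Define a layer $F$ by

$$
x_k=-2z_{k-1}+\frac{z_k}{g(|z_{k-1}|)}\quad\text{for }d-n<k\le d,\qquad x_k=z_k\quad\text{otherwise}. \tag{11}
$$

This is an IAF layer, and a coupling layer if $n=1$. It therefore has the required type in all three cases. Let $\Pi$ swap coordinates $d-n$ and $d$, and set

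$$
W_0^{-1}\zeta=(\zeta_1+2\zeta_d,\dots,\zeta_{d-1}+2\zeta_d,\zeta_d),\qquad S=(\Pi\circ F)^{L-1}\circ W_0 .
$$

Writing $y=(\xi,y_d)$, let the last layer be the coupling layer

$$
F_L(\xi,y_d)=\Bigl(\xi,\ \frac{y_d}{g(\|\xi\|)}-2\|\xi\|\Bigr).
$$

Let $W_L$ add coordinate $d$ to each of the other coordinates. Every output coordinate is then at most $y_d/g(\|\xi\|)-\|\xi\|$. Define the cones $\mathcal C_k=\{v\ne0:|v_k|=\|v\|\}$. For $t>0$,

$$
\max_ix_i>t\quad\Longrightarrow\quad y_d>(t+\|\xi\|)\,g(\|\xi\|)\quad\Longrightarrow\quad y\in\mathcal C_d\text{ and }\|y\|>t. \tag{12}
$$

**Lemma A.4 (Pulling back the Cone).** *Let $y\in\mathcal C_d$, $v=S^{-1}(y)$ and $\zeta=W_0v$.*

*(a) We have $\min_i|v_i|\ge\|\zeta\|\ge G^N(\|y\|)$. The absolute Jacobian of $S^{-1}$ at $y$ is at most $\|\zeta\|/\|y\|$.*

*(b) Suppose $N\ge1$. In $F_1$ only, replace the scale of coordinate $d$ by any continuous $\sigma(|z_{d-1}|)>0$, and define $v,\zeta$ using the modified $S$. Then $s=|\zeta_{d-1}|$ satisfies*

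$$
s\ge G^{N-1}(\|y\|),\qquad\|\zeta_{<d}\|=s,\qquad|\zeta_d|\le3s/\sigma(s).
$$

*If $\sigma(s)=1/g(s)$, then also $\min_i|v_i|\ge G(s)$.*

*Proof.* Let $E_k$ replace the coordinate $a_k$ of a vector $a$ by $(a_k+2a_{k-1})\,g(|a_{k-1}|)$. Then $F^{-1}=E_d\circ\dots\circ E_{d-n+1}$. For $a\in\mathcal C_{k-1}$,

$$
\|a\|\le|a_k+2a_{k-1}|\le3\|a\|. \tag{13}
$$

Hence $E_k(a)\in\mathcal C_k$ and $\|E_k(a)\|\ge G(\|a\|)$. The Jacobian of $E_k$ at $a$ is $g(\|a\|)\le\|E_k(a)\|/\|a\|$.

The swap $\Pi$ maps $\mathcal C_d$ isometrically onto $\mathcal C_{d-n}$. So these bounds apply to all $N$ steps in $\zeta=(F^{-1}\circ\Pi)^{L-1}(y)$, and the Jacobian bounds telescope. Finally, $\det W_0=1$, and for $\zeta\in\mathcal C_d$ every coordinate of $W_0^{-1}\zeta$ has modulus at least $\|\zeta\|$. This proves (a).

In (b), only the last of the $N$ steps changes. Its input $a\in\mathcal C_{d-1}$ has $\|a\|\ge G^{N-1}(\|y\|)$. Its output has $\zeta_{<d}=a_{<d}$ and $\zeta_d=(a_d+2a_{d-1})/\sigma(s)$, where $s=\|a\|$. Now use (13), and argue as in (a) for the last assertion. ∎

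### A.2 Proof of the Main Result

*Proof of Theorem 3.5.*

**Step 1: (6) is sufficient.** Lemma A.1(a) and (6) give

$$
\langle\mathbf x_{\le d_l}\rangle\le H^L(C\langle\mathbf u\rangle)\le C\langle\mathbf u\rangle^2 .
$$

Since $\mathbf u$ is Gaussian, $\mathbb P(|\mathbf x_j|>t)\le Ce^{-ct}$ for $j\le d_l$.

**Step 2: (6) is necessary.** If (6) fails, then $m\ge1$. Consider the layer

$$
x_k=h(|x_{k-1}|)\,z_k\quad\text{for }d_l-m<k\le d_l,\qquad x_k=z_k\quad\text{otherwise}.
$$

It is an MAF layer, and a coupling layer if $m=1$, so it has the required type. If all light inputs are at least $r>0$, then all light outputs are positive, and $x_{d_l-m+i}\ge H_i(r)$ for $0\le i\le m$ by induction. Follow this layer by the linear layer that adds coordinate $d_l$ to the other light coordinates. All light coordinates are then at least $H(r)$.

Repeat this pair $L$ times. Since $\mathbb P(\min_i\mathbf u_i\ge r)\ge ce^{-Cr^2}$, we obtain, for all $j\le d_l$ and $\lambda>0$,

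$$
\mathbb Ee^{\lambda\mathbf x_j}\ge c\sup_{r\ge1}\exp\bigl(\lambda H^L(r)-Cr^2\bigr)=\infty .
$$

**Step 3: (7) is sufficient.** Fix $j>d_l$ and a sign $\varepsilon$. In the notation of Lemma A.3, consider the set

$$
\{y:\ y_{\le d_l}\in U,\ \|\xi\|\le1,\ C_1t\le\varepsilon'y_k\le C_1t+1\},\qquad t\ge1 .
$$

Its volume is positive and independent of $t$. On it, $\varepsilon x_j>t$ and $\langle y\rangle\le Ct$. As $\Lambda$ is nondecreasing, Lemma A.2 gives

$$
\mathbb P(\varepsilon\mathbf x_j>t)\ge c\,e^{-C\Lambda(Ct)} .
$$

By (7), $e^{\lambda t}\,\mathbb P(\varepsilon\mathbf x_j>t)$ is unbounded for every $\lambda>0$. Hence $\varepsilon\mathbf x_j$ is heavy-tailed.

**Step 4: (7) is necessary.** Suppose that $\Lambda(t)\ge c_0t$ for some $c_0>0$ and all large $t$. In this step, $K$ is the constant of Assumption 3.4.

First let $N=0$. By (5), $\min_i|\mathbf v_i|$ is light-tailed. This is impossible for $d=1$, because $\mathbf v_1$ is heavy-tailed. For $d\ge2$, (12) and Lemma A.4(a) show that $T^*$ satisfies

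$$
\mathbb P\Bigl(\max_{j>d_l}\mathbf x_j>t\Bigr)\le\mathbb P\bigl(\min_i|\mathbf v_i|\ge t\bigr)\le Ce^{-ct}.
$$

Now let $N\ge1$. Which of the two terms of $\Lambda$ is large may depend on $t$. We therefore let one scale of $T^*$ switch between its lower and upper bound.

Let $\tau$ be the inverse function of $G^{N-1}$. By (8), $\tau(s/K^2)\ge\tau(s)/K^2$. Our hypothesis reads

$$
\varphi(G(r))+\log h(r)\ge c_0\tau(r)\qquad\text{for large }r. \tag{14}
$$

Integrating (4) over $\|u\|\le1$ and $\|v\|\le r$ gives

$$
r\le Ke^{K\varphi(Kr)}\qquad\text{for }r\ge1. \tag{15}
$$

Choose $\delta>0$ with $(2+(d+1)K)\delta\le c_0/K^2$, and define the Borel set

$$
Z=\{s\ge0:\ \varphi(G(s)/K)\ge\delta\tau(s)\}.
$$

Let $s\notin Z$ be large and put $r=s/K^2$. Both $G(r)$ and $Kr$ are at most $G(s)/K$. So (14) gives $\log h(s)\ge(c_0/K^2-\delta)\tau(s)$, and (15) gives $s\le K^3e^{K\delta\tau(s)}$. By the choice of $\delta$,

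$$
\frac{s^{d+1}}{h(s)}\le Ce^{-\delta\tau(s)}\qquad\text{for large }s\notin Z. \tag{16}
$$

Put $\boldsymbol\zeta=W_0\mathbf v$ and $\mathbf s=|\boldsymbol\zeta_{d-1}|$. Apply Lusin's theorem to the locally finite measure $e^s\,\mathbb P(\mathbf s\in ds)$, followed by Tietze's extension theorem. This gives a continuous $\chi:[0,\infty)\to[0,1]$ that equals $\mathbf 1_Z$ outside a set $B$ of measure at most $1$. In particular,

$$
\mathbb P(\mathbf s\in B,\ \mathbf s\ge t)\le e^{-t}.
$$

Modify $T^*$ as in Lemma A.4(b), with $\sigma=\chi/g+(1-\chi)h$. Since $1/g\le\sigma\le h$, the modified flow lies in $\mathcal F_L(g,h)$. It is still affine with Lipschitz shifts.

Let $t$ be large and let $A_t=\{\max_{j>d_l}\mathbf x_j>t\}$. On $A_t$, (12) and Lemma A.4(b) give $\mathbf s\ge\tau(\mathbf s)\ge t$. We split $A_t$ into three parts.

- The part with $\mathbf s\in B$ has probability at most $e^{-t}$.
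- If $\mathbf s\in Z\setminus B$, then $\sigma(\mathbf s)=1/g(\mathbf s)$, so $\min_i|\mathbf v_i|\ge G(\mathbf s)$. Hence $\varphi(\min_i|\mathbf v_i|/K)\ge\delta t$. By (5) and the monotonicity of $\varphi$, this has probability at most $Ke^{-\delta t/K}$.
- If $\mathbf s\notin Z\cup B$, then $\sigma(\mathbf s)=h(\mathbf s)$, so $\|\boldsymbol\zeta_{<d}\|=\mathbf s$ and $|\boldsymbol\zeta_d|\le3\mathbf s/h(\mathbf s)$. The density of $\boldsymbol\zeta$ is bounded. By (16), this part has probability at most

$$
C\int_{\{s\notin Z,\ \tau(s)\ge t\}}\frac{s^{d-1}}{h(s)}\,ds\le Ce^{-\delta t}\int_1^\infty s^{-2}\,ds .
$$

Thus $\mathbb P(A_t)\le Ce^{-ct}$, and every $\mathbf x_j$ with $j>d_l$ is light-tailed. ∎

### A.3 Proof of Theorem 3.6

(a) Let $y_{\le d_l}\in U$ and $z=S^{-1}(y)$. The mTAF base satisfies $q(z)\ge c\langle z\rangle^{-\beta-1}$ for $\|u\|\le1$. Multiplying the bounds of Lemma A.1(c) over the layers of $S$ gives $J_S(z)\le C\langle y\rangle/\langle z\rangle$. With the first claim of Lemma A.2,

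$$
p_S(y)\ge\frac{c\,\langle z\rangle^{-\beta}}{\langle y\rangle}\ge\frac{c\,[G^N(C\langle y\rangle)]^{-\beta}}{\langle y\rangle}.
$$

In the notation of Lemma A.3, put $b(\xi)=C_1(t+\|\xi\|)\,g(C_1\|\xi\|)$. Integrate over $y_{\le d_l}\in U$, $\xi\in\mathbb R^{d-1}$ and $b(\xi)\le\varepsilon'y_k\le2b(\xi)$. On this set, $\varepsilon x_j>t$ and $\langle y\rangle\le Cb(\xi)$. Hence, for some $C_2\ge1$,

$$
\mathbb P(\varepsilon\mathbf x_j>t)\ge c\int_{\mathbb R^{d-1}}\Bigl[G^N\bigl((C_2t+C_2\|\xi\|)\,g(C_2\|\xi\|)\bigr)\Bigr]^{-\beta}d\xi=c\,C_2^{1-d}\,\Psi(C_2t).
$$

(b) If $d=1$, then $\Psi(t)$ is a multiple of $t^{-\nu_1}$, and the identity flow proves both (b) and (c). Let $d\ge2$ and use $T^*$. The density of $\mathbf v$ is at most $C(\min_i|v_i|)^{-\beta-1}$. By Lemma A.4(a), the density of the heavy block of $\mathbf y$ at $y\in\mathcal C_d$ is at most

$$
C\|\zeta\|^{-\beta-1}\frac{\|\zeta\|}{|y_d|}\le\frac{C\,[G^N(|y_d|)]^{-\beta}}{|y_d|}. \tag{17}
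$$

By (8), $G^N(s)\ge(s/a)\,G^N(a)$ for $s\ge a>0$. Therefore

$$
\int_a^\infty[G^N(s)]^{-\beta}\,\frac{ds}{s}\le\frac{[G^N(a)]^{-\beta}}{\beta}. \tag{18}
$$

Integrate (17) over the region $y_d>(t+\|\xi\|)\,g(\|\xi\|)$ from (12). By (18), the result is at most $C\Psi(t)$.

(c) Keep $S$, but take $F_L(\xi,y_d)=(\xi,y_d/g(\|\xi\|))$ and $W_L=I$. If $|x_D|>t\ge1$, then $|y_d|>t\,g(\|\xi\|)\ge\|\xi\|$, so $y\in\mathcal C_d$. By (17), (18) and (8),

$$
\mathbb P(|\mathbf x_D|>t)\le C\int\bigl[G^N(t\,g(\|\xi\|))\bigr]^{-\beta}d\xi\le C\,[G^N(t)]^{-\beta}\int\langle\xi\rangle^{-\beta}d\xi .
$$

The last integral is finite because $\beta>d-1$. Restricting the definition of $\Psi$ to $\|\xi\|\le1$ gives $\Psi(s)\ge[G^N(2g(1)s)]^{-\beta}$ for $s\ge1$. Take $s=t/(2g(1))$. ∎

### A.4 Proof of Theorem 3.1

Assume statement 2. Bounded scales and Lipschitz shifts give $\|\mathbf x_{\le d_l}\|\le C\langle\mathbf u\rangle$, so the light marginals stay light. For $j>d_l$, let $A=\{\|\mathbf z_{<j}\|\le R,\ \mathbf z_j>0\}$. By continuity and compactness, $\mathbf x_j\ge c\mathbf z_j-C$ on $A$. For every $\lambda>0$, therefore,

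$$
\mathbb Ee^{\lambda\mathbf x_j}\ge e^{-\lambda C}\,\mathbb E\bigl[e^{\lambda c\mathbf z_j}\mathbf 1_A\bigr]=\infty .
$$

Conversely, suppose that statement 2 fails for some $j>d_l$. Then $j\ge2$, since for $j=1$ the indicator equals $1$. By dominated convergence, there are $1\ge\lambda_1\ge\lambda_2\ge\dots>0$ with

$$
\mathbb E\Bigl[\bigl(e^{\lambda_R\max\{\mathbf z_j,0\}}-1\bigr)\mathbf 1\{\|\mathbf z_{<j}\|\le R\}\Bigr]\le2^{-R},\qquad R=1,2,\dots
$$

Let $\sigma:[0,\infty)\to(0,1]$ interpolate the values $\sigma(R-1)=\lambda_R$ linearly, so that $\sigma\le\lambda_R$ on $[R-1,R]$. Take the layer with $x_j=\sigma(\|z_{<j}\|)\,z_j$ that leaves the other coordinates unchanged. Summing over the shells $R-1\le\|\mathbf z_{<j}\|<R$ gives $\mathbb Ee^{\mathbf x_j}\le1+\sum_R2^{-R}=2$. So $\mathbf x_j$ is light-tailed, and statement 1 fails. ∎
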